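# The Value of Derivative Restrictions in the Regression Discontinuity Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Porter (2003) shows that the optimal rate for estimating a regression discontinuity treatment effect is the same whether or not the derivatives of the regression function are assumed to agree at the cut-off. This paper asks what each of these equalities is worth. Suppose the covariate density is bounded above and below and the $j$th derivative is bounded by $M_j$, where $M_j/j!$ is nondecreasing, log-convex, and possibly infinite from some order on. I show that the minimax mean squared error has the order of the risk at an interior point multiplied by $\prod(1+1/j)^2$. The product runs over the unrestricted even orders up to an effective order of smoothness. Hence a set of restrictions improves the rate if and only if smoothness is infinite and the reciprocals of its even orders have a divergent sum, which is Müntz's condition. In that case no estimator is rate optimal both with and without the restrictions. For Sobolev classes of order $p$, with homoskedastic errors and a density continuous at the cut-off, I find the asymptotic minimax linear risk in closed form. A restriction of even order $j$ multiplies it by $\sin^2\frac{j\pi}{2p}/\sin^2\frac{(j+1)\pi}{2p}$, whatever other restrictions are imposed. The same constant applies to Hölder classes with relative error $O(\log p/p)$.

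Keywords: Regression Discontinuity Design, Optimal Convergence Rate, Minimax Risk, Müntz Polynomials

JEL Classification: C13, C14

## 1 Introduction

In the regression discontinuity [RD] design, a treatment effect is identified by the jump in a conditional expectation at a known cut-off (Hahn, Todd, and Van der Klaauw 2001). A researcher who fits polynomials near the cut-off must decide which coefficients may change there. Porter (2003) studies two extreme choices. His Assumption 2(a) leaves the one-sided derivatives unrelated. His Assumption 2(b), which follows from a locally common treatment effect, makes all of them agree. With $p$ derivatives, he finds that the optimal rate under either assumption is Stone's (1980) rate for a conditional mean at an interior point, and that local polynomial estimation attains it under both. Judged by rates, the stronger assumption appears to have no value.

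In this paper, I determine the value of an arbitrary set of derivative equalities. There are three results.

The first is a single formula for the order of the minimax risk over the standard scale of smoothness classes running from once differentiable to analytic functions. Equalities of odd order do not enter the formula. Each equality of even order $j$, up to an effective order of smoothness, contributes a factor $(j/(j+1))^2$. Porter's coincidence of rates therefore holds exactly when smoothness is finite. For analytic functions, the optimal mean squared error has order $(\log n)/n$ under Assumption 2(b) and $(\log n)^2/n$ without it, and intermediate sets of equalities give intermediate powers.

The second result concerns robustness. Whenever a set of equalities improves the rate, an estimator that obtains the improvement must be worse than rate optimal if the equalities fail. I find the order of this loss under normal errors.

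The third result concerns finite smoothness, where the gain lies in the constant. Over a Sobolev class of order $p$, with homoskedastic errors, the asymptotic minimax linear risk is a product of sines with one factor for each even-order equality. Without any equalities it is $4p$ times the risk at an interior point. With all of them it is less than $\pi^2$ times that risk, for every $p$.

Efficient estimation at a boundary is studied by Cheng, Fan, and Marron (1997). Armstrong and Kolesár (2018) and Imbens and Wager (2019) develop minimax linear methods for the RD model, building on Donoho (1994), and Gao (2018) solves the second-order Hölder problem. The closest work on derivative equalities is Ghosh, Imbens, and Wager (2026). They combine third-order smoothness with a linear treatment effect, compute the resulting estimator numerically, and document its gains by simulation. That restrictions of the wrong parity do not help a local polynomial estimator with a symmetric kernel is familiar from kink designs (Card, Lee, Pei, and Weber 2012). I am not aware of an earlier formula for the minimax value of the restrictions, or of a result showing that they can change the rate.

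Several ingredients are known. For analytic functions, the $(\log n)/n$ risk at an interior point is classical (see Golubev, Levit, and Tsybakov 1996), and the deterioration at an end point appears in Artiles and Levit (2003). Thus the analytic case with no equalities should not be regarded as new. Sharp end-point constants for the unrestricted Sobolev space on a half-line are due to Kalyabin (2004) and Lunev and Oridoroga (2009). The robustness result applies the methods of Lepski (1990) and Brown and Low (1996).

Section 2 describes the restrictions. Section 3 derives the optimal rates and the cost of robustness. Section 4 gives the exact constants. Section 5 discusses unequal variances and kink designs, and section 6 concludes.

## 2 Regression Discontinuity Models

Place the cut-off at zero and write

$$y=\theta(x)+\varepsilon,\qquad E(\varepsilon|x)=0,\qquad \alpha=\alpha(\theta)=\theta(0+)-\theta(0-).$$

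Say that order $j\ge1$ is *matched* if $\theta^{(j)}(0+)=\theta^{(j)}(0-)$. Let $J$ be the set of orders assumed to be matched, and let $\mathcal A$ denote the set of all orders.

Suppose both expected potential outcomes are smooth through the cut-off in a sharp design, and let $\tau(x)$ be their difference. Then order $j$ is matched exactly when $\tau^{(j)}(0)=0$. A common treatment effect gives $J=\mathcal A$, which is Porter's Assumption 2(b). A linear treatment effect gives $J=\mathcal A\setminus\{1\}$. An unrestricted effect gives $J=\emptyset$.

The role of parity is easily seen. The jump depends only on the odd part of $\theta$, namely $[\theta(x)-\theta(-x)]/2$. To the right of the cut-off, the expansion of this part has intercept $\alpha/2$. It may contain every odd power of $x$, whatever $J$ is. It may contain the even power $x^j$ only if $j\notin J$. So the difficulty of the problem depends on how well a constant can be imitated by a given set of powers of $x$. This is the subject of Müntz's approximation theorem.

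## 3 Optimal Rates of Convergence

### 3.1 Assumptions

The first assumption concerns sampling.

**Assumption 1** *The data $(y_i,x_i)_{i=1,\dots,n}$ are i.i.d. The covariate has a density $f_0$ on $[-1,1]$ with $0<\underline f\le f_0\le\bar f<\infty$, and $E(\varepsilon^2|x)\le\sigma^2$.*

No smoothness of the density or of the conditional variance is required. The second assumption describes the bounds on the derivatives.

**Assumption 2** *$M_0,M_1,\ldots\in(0,\infty]$ are finite up to an order $p\in\{1,2,\dots,\infty\}$ and infinite beyond it. The ratio $M_j/(jM_{j-1})$ is at least one and nondecreasing for $1\le j\le p$.*

This is the usual condition on Denjoy–Carleman classes, extended to allow finite smoothness. The bounds $M_j=BA^j(j!)^\gamma$, with $A,\gamma\ge1$, give analytic functions when $\gamma=1$ and Gevrey functions when $\gamma>1$. Stopping at a finite $p$ gives a bounded version of Porter's classes.

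Let $\Theta(J)$ contain the functions that are $p$ times continuously differentiable on each side of the cut-off, up to the cut-off itself, satisfy $|\theta^{(j)}|\le M_j$ for all $j\le p$, and have all orders $j\le p$ in $J$ matched. Define

$$R_n(J)=\inf_{\check\alpha}\sup E(\check\alpha-\alpha)^2 .$$

The infimum is over all estimators. The supremum is over $\theta\in\Theta(J)$ and the distributions allowed by Assumption 1. As a benchmark, let $R_n^\circ$ be the minimax risk for estimating $\theta(0)$ when $\theta\in\Theta(\mathcal A)$ has no jump. This is the interior point problem.

Using only the bound of order $j$ leads to Stone's rate for $j$ derivatives. The best of these rates is

$$r_n=\min_{j\ge1}\;M_j^{2/(2j+1)}\left(\frac{\sigma^2}{n}\right)^{2j/(2j+1)}. \tag{1}$$

Let $P_n$ be a minimizer, which we call the *effective order*. If $p$ is finite, then $P_n=p$ for large $n$. Otherwise $P_n\to\infty$. Finally, define

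$$G_n(J)=\prod_{j\le P_n,\ j\text{ even},\ j\notin J}\left(1+\frac1j\right)^2 ,$$

where, here and below, products run over positive integers.

### 3.2 Restricted Local Polynomial Estimation

Let $d_i=\mathbf 1\{x_i\ge0\}$ and $h=P_n\sigma^2/(6nr_n)$. Using the observations with $|x_i|\le h$, regress $y_i$ on

$$1,\ x_i,\ \dots,\ x_i^{P_n-1},\qquad d_i,\qquad d_ix_i^j\quad(1\le j<P_n,\ j\notin J).$$

Let $\tilde\alpha_J$ be the coefficient on $d_i$, set to zero if the regressors are collinear. Let $\hat\alpha_J$ be its truncation to $[-2M_0,2M_0]$. The cases $J=\emptyset$ and $J=\mathcal A$ are Porter's estimators (9) and (10) with a uniform kernel, except that the order may now grow with $n$.

**Theorem 1** *Suppose Assumptions 1 and 2 hold. There are constants $0<c<C$, depending only on $\underline f$ and $\bar f$, such that for all sufficiently large $n$ and every $J$,*

$$c\,r_n\le R_n^\circ\le C\,r_n,\qquad c\,r_nG_n(J)\le R_n(J)\le C\,r_nG_n(J).$$

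*The upper bound on $R_n(J)$ is attained by $\hat\alpha_J$. The lower bounds hold even if $f_0$ is known and the errors are $N(0,\sigma^2)$.*

PROOF: see Appendix A □

The constants do not depend on $p$, on the bounds $M_j$, or on $J$. So the theorem is informative even under finite smoothness, where it shows how the factor in front of Porter's rate grows with $p$. Its consequences for the rate itself are as follows.

**Corollary 1** *Suppose Assumptions 1 and 2 hold.*

*(a) $R_n(J)/R_n(\emptyset)\to0$ if $p=\infty$ and*

$$\sum_{j\in J,\ j\text{ even}}\frac1j=\infty. \tag{2}$$

*In every other case the ratio is bounded away from zero.*

*(b) $R_n(J)=O(R_n^\circ)$ if and only if $p<\infty$ or $\sum_{j\notin J,\ j\text{ even}}1/j<\infty$.*

*(c) If $p=\infty$ and $M_j=BA^j(j!)^\gamma$, then*

$$R_n^\circ\asymp R_n(\mathcal A)\asymp\frac{(\log n)^\gamma}{n},\qquad R_n(\emptyset)\asymp\frac{(\log n)^{\gamma+1}}{n}.$$

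*If $J$ consists of the multiples of $2k$, then $R_n(J)\asymp(\log n)^{\gamma+1-1/k}/n$.*

PROOF: see Appendix A □

By part (b), the jump under Assumption 2(b) is estimable at the interior rate in every one of these classes. Without that assumption, the risk is larger by a factor of order $P_n$. Part (a) shows that the number of restrictions is a poor guide to their value. Matching every odd order leaves the rate unchanged, as does matching every perfect square. Under infinite smoothness, matching the orders that are twice a prime improves it.

### 3.3 Robustness

Under finite smoothness, $\hat\alpha_\emptyset$ is rate optimal whether or not the restrictions hold. This is the sense in which Porter finds local polynomial estimation to be robust. We now ask whether any estimator has this property when the restrictions affect the rate. The gain from the restrictions is measured by

$$D_n=\frac{G_n(\emptyset)}{G_n(J)}=\prod_{j\le P_n,\ j\text{ even},\ j\in J}\left(1+\frac1j\right)^2 .$$

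**Theorem 2** *Suppose Assumptions 1 and 2 hold, the errors are $N(0,\sigma^2)$ given $x$, $p=\infty$, and (2) holds.*

*(a) If the maximum risk of an estimator over $\Theta(J)$ is $O(R_n(J))$, then its maximum risk over $\Theta(\emptyset)$ is at least $c\,R_n(\emptyset)\log D_n$ for large $n$, where $c>0$.*

*(b) Let $\check\alpha$ equal $\tilde\alpha_J$ if $|\tilde\alpha_J-\tilde\alpha_\emptyset|^2\le K r_nG_n(\emptyset)\log D_n$ and $\tilde\alpha_\emptyset$ otherwise, truncated to $[-2M_0,2M_0]$. For a large enough constant $K$, its maximum risk is $O(R_n(J))$ over $\Theta(J)$ and $O(R_n(\emptyset)\log D_n)$ over $\Theta(\emptyset)$.*

PROOF: see Appendix A □

Thus a single estimator can be rate optimal with and without the restrictions only when they do not improve the rate. Still, the loss is much smaller than the gain. For analytic functions, a pretest of Assumption 2(b) gains a factor $\log n$ when the assumption is true and loses a factor $\log\log n$ when it is false.

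## 4 Exact Constants

Now fix a finite $p$ and a set $J\subset\{1,\dots,p-1\}$. For $q\in\{2,\infty\}$, consider the functions with $\theta^{(p-1)}$ absolutely continuous on each side of the cut-off, the orders in $J$ matched, and

$$\|\theta^{(p)}\|_q\le L .$$

The norm is taken over $[-1,1]\setminus\{0\}$. The choice $q=2$ gives a Sobolev class, and $q=\infty$ gives a Hölder class.

Let $R_n^{\rm lin}(J)$ be the smallest maximum mean squared error, conditional on the covariates, among estimators $\sum_iw_iy_i$ whose weights depend on the covariates. For $q=2$ it is attained by the jump of the function that minimizes

$$\sigma^{-2}\sum_i(y_i-\theta(x_i))^2+L^{-2}\|\theta^{(p)}\|_2^2$$

subject to the matching restrictions (Li 1982). With all orders matched, this is the partially linear spline estimator of Engle, Granger, Rice, and Weiss (1986), with $d_i$ as the linear regressor.

Define

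$$b_n=\left(\frac{\sigma^2}{nf_0(0)L^2}\right)^{1/(2p+1-2/q)},\qquad V_{p,q}(J)=\sup_g\frac{\alpha(g)^2}{\|g\|_2^2+\|g^{(p)}\|_q^2}.$$

The supremum is over nonzero functions on the real line that have a finite denominator, are smooth as above on each half-line, and have the orders in $J$ matched.

**Theorem 3** *Suppose Assumption 1 holds, $E(\varepsilon^2|x)=\sigma^2$, and $f_0$ is continuous at zero.*

*(a) As $n\to\infty$,*

$$\frac{nf_0(0)b_n}{\sigma^2}\,R_n^{\rm lin}(J)\xrightarrow{p}V_{p,q}(J).$$

*With normal errors, the conditional minimax risk over all estimators is at least $(\pi^{-1/p}+o_p(1))R_n^{\rm lin}(J)$.*

*(b) For the Sobolev class,*

$$V_{p,2}(J)=\frac{2}{\sin\frac{\pi}{2p}}\prod_{j\in J,\ j\text{ even}}\left(\frac{\sin\frac{j\pi}{2p}}{\sin\frac{(j+1)\pi}{2p}}\right)^2 .$$

*(c) For the Hölder class, $V_{p,\infty}(J)$ depends only on the even elements of $J$. As $p\to\infty$, $V_{p,\infty}(J)=V_{p,2}(J)\,(1+O(\log p/p))$ uniformly in $J$.*

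PROOF: see Appendix A □

Part (b) assigns each restriction a value that does not depend on the others. Matching slopes has no value. Matching second derivatives multiplies the risk by $3/4$ when $p=3$, which is the Sobolev counterpart of the model of Ghosh, Imbens, and Wager (2026). This factor tends to $4/9$ as $p$ grows. In general, the factor for order $j$ tends to the factor $(j/(j+1))^2$ of Theorem 1.

Let $V_p^\circ$ be the constant in part (a), with $q=2$, for estimating $\theta(0)$ when there is no jump and all orders are matched.

**Corollary 2** *Under the conditions of Theorem 3, $V_p^\circ=1/(2p\sin\frac{\pi}{2p})$, and*

$$\frac{V_{p,2}(\emptyset)}{V_p^\circ}=4p,\qquad \frac{V_{p,2}(\mathcal A)}{V_p^\circ}=\left(2p\sin\frac{\pi}{2p}\right)^2<\pi^2 .$$

*For both $q=2$ and $q=\infty$, $V_{p,q}(\emptyset)/V_{p,q}(\mathcal A)\sim4p/\pi^2$ as $p\to\infty$.*

PROOF: see Appendix A □

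Since $\pi^{-1/p}\to1$, the last statement also describes the gain among all estimators under normal errors, with $n\to\infty$ taken first. The table reports the Sobolev risk relative to the risk at an interior point.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| No orders matched | 4 | 8 | 12 | 16 | 20 | 24 | 40 |
| All orders matched | 4 | 8 | 9 | 9.37 | 9.55 | 9.65 | 9.79 |
| Ratio | 1 | 1 | 1.33 | 1.71 | 2.09 | 2.49 | 4.09 |

The two rows agree for $p\le2$. Thus the value of Assumption 2(b) does not appear at the order of smoothness used to justify local linear regression.

## 5 Extensions

Theorem 3 assumes equal variances on the two sides, as would hold under a common treatment effect. Suppose instead that the conditional variance is known, is bounded away from zero, and has limits $\sigma_+^2$ and $\sigma_-^2$ at the cut-off. Lemma B5 then applies with $g^2$ weighted by the inverse variance on each half-line. For the odd part $g_o$ of $g$,

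$$\frac{g(x)^2}{\sigma_+^2}+\frac{g(-x)^2}{\sigma_-^2}\ge\frac{4g_o(x)^2}{\sigma_+^2+\sigma_-^2}.$$

This inequality gives an upper bound on the risk, and restricting attention to odd $g$ gives a lower bound. The minimax linear risk therefore lies asymptotically between the values given by Theorem 3 at the harmonic and arithmetic means of $\sigma_+^2$ and $\sigma_-^2$.

In a kink design, the parameter is the jump in the derivative of some order $\nu<p$, and any other orders in $\{0,\dots,p-1\}$ may be matched. The proof of Theorem 3(b) applies with $g^{(\nu)}(0)$ in place of $g(0)$, as noted after Lemma B3. Matching order $j$ has no effect on the Sobolev constant if $j-\nu$ is odd. If $j-\nu$ is even, it multiplies the constant by

$$\sin^2\frac{(j-\nu)\pi}{2p}\Big/\sin^2\frac{(j+\nu+1)\pi}{2p}.$$

For a change in slope with $p=5$, matching third derivatives reduces the risk by about 65 percent.

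## 6 Conclusion

Equality of derivatives at the cut-off has a value that can be computed order by order. Only even orders matter, and low orders matter most. Under finite smoothness the gain is a constant, which for Sobolev and Hölder classes grows in proportion to the number of derivatives. Under infinite smoothness, Müntz's condition determines whether the rate improves, and any such improvement has a cost in robustness.

The estimators considered here take the smoothness bounds as given. The exact Hölder constant at a fixed $p$, and the exact constant for nonlinear estimators, are not determined by these results.

## A Proofs

In the proofs of Theorems 1 and 2, $c$ and $C$ denote positive constants that depend only on $\underline f$ and $\bar f$, and $n$ is taken sufficiently large.

PROOF OF THEOREM 1: Write $P=P_n$, $u=\sqrt{r_n}$, $\Omega=nr_n/\sigma^2$, and $\mu_j=M_j/M_{j-1}$, with $\mu_j=\infty$ for $j>p$. The minimum in (1) is attained because $M_j\ge M_0\,j!$. By (1),

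$$M_j\ge u\,\Omega^j\quad\text{for } j\ge1,\qquad\text{with equality at } j=P.$$

The term $j=1$ in (1) gives $u=O(n^{-1/3})$ and $\Omega=O(n^{1/3})$. So the inequality also holds for $j=0$. Comparing $j=P$ with $j=P\pm1$ gives

$$\mu_P\le\Omega\le\mu_{P+1}. \tag{3}$$

By Assumption 2, it follows that $\Omega\ge P$, that $\mu_i\le i\Omega/P$ for $i\le P$, and that $\mu_i\ge i\Omega/(P+1)$ for $i>P$. Let $\ell=(P+1)/\Omega$. Starting from $M_P=u\Omega^P$ and multiplying these bounds,

$$M_j\ \ge\ u\,\frac{P^P}{P!}\,j!\,\ell^{-j}\ \ge\ u\,2^{P-1}j!\,\ell^{-j}\qquad\text{for all } j\ge0. \tag{4}$$

Since $u\ge\sigma/\sqrt n$, the case $j=0$ shows that $P=O(\log n)$.

*Upper bound.* Note that $h=P/(6\Omega)\le1/6$. Let $\mathcal V_J$ be the span of the regressors, viewed as functions of $t=x/h\in[-1,1]$. On $(0,1]$, the odd part of $v\in\mathcal V_J$ is a polynomial with intercept $\alpha(v)/2$. Its other exponents lie in

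$$S=\{1\le j<P:\ j\text{ odd or }j\notin J\}.$$

Taking the odd part does not increase the $L_2$ norm. So by Lemma B1,

$$\alpha(v)^2\le2W(S)\int_{-1}^1v^2,\qquad W(S)\le C\,P\,G_n(J). \tag{5}$$

Let $\mathcal E$ be the event that at most $4nh\bar f$ observations have $|x_i|\le h$ and that

$$\sum_{|x_i|\le h}v(x_i/h)^2\ \ge\ \tfrac12nh\underline f\int_{-1}^1v^2\qquad\text{for all } v\in\mathcal V_\emptyset .$$

To bound its probability we follow Cohen, Davenport, and Leviatan (2013). The matrix Chernoff inequality (Tropp 2012, Theorem 1.1) concerns a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$. If the mean of the sum has smallest eigenvalue at least $\mu$, then the sum has smallest eigenvalue below $\mu/2$ with probability at most $De^{-\mu/(8R)}$.

Apply this in an orthonormal basis of $\mathcal V_\emptyset$, with $D=2P$, $\mu=nh\underline f$, and, by Lemma B1, $R=P^2$. Adding the scalar Chernoff bound for the number of observations gives

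$$\Pr(\mathcal E^c)\le(2P+1)\exp\left(-\frac{cn}{P\Omega}\right)=o(1/n).$$

On $\mathcal E$, the estimator $\tilde\alpha_J=\sum w_iy_i$ reproduces $\alpha(v)$ for $v\in\mathcal V_J$. By (5), its weights satisfy

$$\sum w_i^2=\sup_{v\in\mathcal V_J}\frac{\alpha(v)^2}{\sum_{|x_i|\le h} v(x_i/h)^2}\le\frac{C\,P\,G_n(J)}{nh}.$$

For $\theta\in\Theta(J)$, the two one-sided Taylor polynomials of degree $P-1$ together form an element of $\mathcal V_J$ with the same jump as $\theta$. The remainder on $[-h,h]$ is at most

$$M_Ph^P/P!\ \le\ u(e/6)^P\ \le\ u2^{-P}.$$

Use the Cauchy–Schwarz inequality for the bias, and note that $\sigma^2/(nh)=6u^2/P$. Then, on $\mathcal E$,

$$E\big[(\tilde\alpha_J-\alpha)^2\,\big|\,x_1,\dots,x_n\big]\le\frac{CPG_n(J)}{nh}\left(\sigma^2+4nh\bar f\,u^24^{-P}\right)\le C\,r_nG_n(J). \tag{6}$$

Truncation does not increase the error, and it limits the contribution of $\mathcal E^c$ to $o(1/n)$. Since $r_n\ge\sigma^2/n$, the upper bound follows.

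For the interior problem, regress on $1,\dots,x^{P-1}$ only. Lemma B1 applied to the even part gives $v(0)^2\le CP\int v^2$, and the same argument yields $R_n^\circ\le Cr_n$.

*Lower bound.* Let $k=\lceil P/40\rceil$ and $S'=\{1\le j\le k:\ j\text{ odd or }j\notin J\}$. By Lemma B1, there is a polynomial $Q$ with exponents in $\{0\}\cup S'$ such that $\int_0^1Q^2=1$ and $Q(0)^2=W(S')$. Since $\prod_{k<j\le P}(1+1/j)^2\le40^2$,

$$Q(0)^2\ge c\,P\,G_n(J).$$

Let $F=F_+$ be the function of Lemma B2. For $0<a\le e^{-26}u/2$, define

$$\theta_a(x)=(2\cdot\mathbf 1\{x\ge0\}-1)\,a\,F(|x|/\ell).$$

We check that $\theta_a\in\Theta(J)$. Odd orders are matched because $\theta_a$ is odd. For even $j\in J$, Lemma B2 gives $F^{(j)}(0)=Q^{(j)}(0)=0$, so these orders are matched as well. Since $e^{26k}\le e^{26}2^P$, Lemma B2 and (4) give

$$|\theta_a^{(j)}|\le a\,e^{26k}j!\,\ell^{-j}\le M_j\qquad\text{for all } j\ge0.$$

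Also,

$$\frac{n}{\sigma^2}E\,\theta_a(x)^2\le\frac{18\bar f\,(P+1)\,a^2}{u^2},\qquad \alpha(\theta_a)^2=4a^2Q(0)^2\ge c\,a^2P\,G_n(J). \tag{7}$$

Take $a=c_0u/\sqrt{P+1}$ with $c_0$ small. Under normal errors, the Kullback–Leibler divergence between the samples generated by $\theta_a$ and by $\theta=0$ is then at most one. Le Cam's two-point bound (Tsybakov 2009, Theorem 2.2) gives

$$R_n(J)\ge c\,\alpha(\theta_a)^2\ge c\,r_nG_n(J).$$

For the interior problem, choose $Q$ with even exponents at most $k$, $\int_0^1Q^2=1$, and $Q(0)^2\ge cP$. Take $\theta_a(x)=aF_-(x/\ell)$. This function is even and entire, satisfies the same derivative and $L_2$ bounds, and has $\theta_a(0)^2\ge ca^2P$. Hence $R_n^\circ\ge cr_n$. □

PROOF OF COROLLARY 1: Parts (a) and (b) follow from Theorem 1, because $\prod(1+1/j)^2$ and $\sum1/j$ over a set of integers converge or diverge together.

For part (c), (3) gives $AP^\gamma\le\Omega\le A(P+1)^\gamma$. Since $M_0/u=\prod_{i\le P}(\Omega/\mu_i)$, Stirling's formula gives $\log(M_0/u)=\gamma P+O(\log P)$. Since $u^2=\sigma^2\Omega/n$, we also have $\log(M_0/u)=\frac12\log n+O(\log P)$. Therefore $P\sim\log n/(2\gamma)$ and $r_n\asymp(\log n)^\gamma/n$. Finally, the product of $(1+1/j)^2$ over the multiples of $2k$ up to $P$ has order $P^{1/k}$. □

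PROOF OF THEOREM 2: The hypotheses imply $D_n\to\infty$. Theorem 1 gives $R_n(\emptyset)\asymp D_nR_n(J)$.

(a) Construct $\theta_a$ as above, but for the empty set of restrictions, with

$$a=c_1u\sqrt{\frac{\log D_n}{P+1}}.$$

Since $D_n\le(P+1)^2$, we have $a\le c_1u$. So $\theta_a\in\Theta(\emptyset)$ for small $c_1$. By Lemma B2, $\sup|\theta_a|\le a(k+3)\to0$.

Let $\Lambda$ be the likelihood ratio of $\theta_a$ to $\theta=0$. By (7), for small $c_1$,

$$E_0\Lambda^2=\left(E\,e^{\theta_a(x)^2/\sigma^2}\right)^n\le\exp\left(\frac{2n}{\sigma^2}E\,\theta_a(x)^2\right)\le D_n^{1/2}.$$

The zero function belongs to $\Theta(J)$. So any estimator $\check\alpha$ satisfying the hypothesis has

$$(E_{\theta_a}\check\alpha)^2\le E_0\check\alpha^2\;E_0\Lambda^2=O\big(R_n(J)D_n^{1/2}\big).$$

On the other hand, (7) gives $\alpha(\theta_a)^2\ge cR_n(\emptyset)\log D_n$, which is of larger order. The squared bias at $\theta_a$ is therefore eventually at least $\alpha(\theta_a)^2/4$.

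(b) The event $\mathcal E^c$ again contributes $o(1/n)$. So condition on covariates in $\mathcal E$, and ignore the truncation. Write $\rho=r_nG_n(\emptyset)$. The estimator always lies within $(K\rho\log D_n)^{1/2}$ of $\tilde\alpha_\emptyset$. Together with (6), this gives the bound over $\Theta(\emptyset)$.

If $\theta\in\Theta(J)$, then $\tilde\alpha_\emptyset-\alpha$ and $\tilde\alpha_J-\tilde\alpha_\emptyset$ are normal with second moments at most $C\rho$. For large $K$, the pretest rejects with probability at most $D_n^{-2}$. By the Cauchy–Schwarz inequality, the contribution of rejection to the risk is at most

$$\big[E(\tilde\alpha_\emptyset-\alpha)^4\big]^{1/2}D_n^{-1}\le C\rho/D_n=Cr_nG_n(J).$$

The contribution of acceptance is bounded by (6). □

PROOF OF THEOREM 3: (a) We use the duality of Donoho (1994) in the form

$$R_n^{\rm lin}(J)=\sup_\theta\frac{\alpha(\theta)^2}{L^{-2}\|\theta^{(p)}\|_q^2+\sigma^{-2}\sum_i\theta(x_i)^2}, \tag{8}$$

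where $\theta$ ranges over the linear span of the class.

To verify (8), suppose there are at least $p$ distinct covariate values on each side, so that the denominator is a squared norm. If weights $w$ have maximum bias $B$, then

$$|\alpha(\theta)|\le B\|\theta^{(p)}\|_q/L+\Big|\sum w_i\theta(x_i)\Big|.$$

By the Cauchy–Schwarz inequality, the supremum is at most $B^2+\sigma^2\sum w_i^2$. Conversely, regard $\alpha$ as a functional of $(\theta^{(p)}/L,\ (\theta(x_i)/\sigma)_i)$, and extend it to $L_q\times\mathbb R^n$ with the same norm by the Hahn–Banach theorem. The second component of the extension supplies weights that give equality.

Substituting $\theta(x)=g(x/b_n)$ in (8) gives

$$\frac{nf_0(0)b_n}{\sigma^2}R_n^{\rm lin}(J)=\sup_g\frac{\alpha(g)^2}{\|g^{(p)}\|_q^2+\int g^2\,d\lambda_n},\qquad \lambda_n=\frac1{nf_0(0)b_n}\sum_i\delta_{x_i/b_n}.$$

For a bounded interval $I$, the mean of $\lambda_n(I)$ tends to the length of $I$, and its variance is $O(1/(nb_n))=o(1)$. So every subsequence has a further subsequence along which this convergence holds almost surely for all intervals with rational end points. Lemma B5 then gives the limit.

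For nonlinear estimators, consider the family $t\theta$ with $|t|\le T=L/\|\theta^{(p)}\|_q$, letting $T\to\infty$ if $\theta^{(p)}=0$. Use the prior density $T^{-1}\cos^2(\pi t/2T)$, whose Fisher information is $\pi^2/T^2$. The van Trees inequality (Gill and Levit 1995) bounds the risk below by

$$\frac{\alpha(\theta)^2}{\pi^2/T^2+\sigma^{-2}\sum\theta(x_i)^2}.$$

The supremum over $\theta$ is (8) with $L/\pi$ in place of $L$. This change multiplies the limiting risk by $\pi^{-2/(2p+1-2/q)}\ge\pi^{-1/p}$.

(b) Replacing $g$ by its odd part preserves the jump and the matching restrictions, and increases neither norm. For odd $g$, odd orders are matched automatically, and an even order $j$ is matched exactly when $g^{(j)}(0+)=0$. So for either $q$, only the set $J_e$ of even elements of $J$ matters.

For odd $g$ we have $\alpha(g)=2g(0+)$, and each squared $L_2$ norm is twice its value on the half-line. Hence $V_{p,2}(J)=2/\mathcal I(J_e)$, with $\mathcal I$ as in Lemma B3. That lemma gives the formula.

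(c) Let $V=V_{p,2}(J)$. Let $g_*$ be the odd maximizer, scaled so that $\|g_*\|_2^2+\|g_*^{(p)}\|_2^2=1$ and $\alpha(g_*)=\sqrt V$. By Lemmas B3 and B4, both $\|g_*^{(p)}\|_1$ and $\|g_*^{(p)}\|_\infty$ are at most $B=6p^3$. Using $g_*(t\,\cdot)$ as a trial function, for any $t>0$,

$$V_{p,\infty}(J)\ge V/(t^{-1}+t^{2p}B^2).$$

For the reverse inequality, the proof of Lemma B5 shows that compactly supported $g$ suffice. Since $\sqrt V g_*$ is the Riesz representer of $\alpha$,

$$|\alpha(g)|=\sqrt V\,\Big|\int gg_*+\int g^{(p)}g_*^{(p)}\Big|\le\sqrt V\big(\|g\|_2+B\|g^{(p)}\|_\infty\big).$$

Apply this to $g(t\,\cdot)$ and use the Cauchy–Schwarz inequality to obtain

$$V_{p,\infty}(J)\le V\,(t^{-1}+t^{2p}B^2).$$

The choice $t=(pB^2)^{-1/(2p)}$ makes $t^{-1}+t^{2p}B^2=1+O(\log p/p)$. □

PROOF OF COROLLARY 2: The proof of Theorem 3(a) applies to the functional $\theta(0)$, with order zero also matched. By Fourier inversion and the Cauchy–Schwarz inequality,

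$$V_p^\circ=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{d\omega}{1+\omega^{2p}}=\frac1{2p\sin\frac\pi{2p}}.$$

Let $O$ and $E$ be the odd and even elements of $\{1,\dots,p-1\}$. Taking even parts gives $V_p^\circ=1/(2\mathcal I(O))$, while $V_{p,2}(\mathcal A)=2/\mathcal I(E)$. By Lemma B3, the product $\mathcal I(O)\mathcal I(E)$ telescopes to one. So $V_{p,2}(\mathcal A)=1/V_p^\circ$. The remaining claims follow from Theorem 3(b) and (c). □

## B Lemmas

The first lemma collects classical facts about polynomials.

**Lemma B1** *For a finite set $S$ of positive integers, let $W(S)=\prod_{j\in S}(1+1/j)^2$.*

*(a) The maximum of $Q(0)^2/\int_0^1Q^2$ over nonzero polynomials with exponents in $\{0\}\cup S$ is $W(S)$.*

*(b) If $S$ is the set of odd, or of even, integers in $[1,k]$, then $W(S)/k$ lies between two positive absolute constants.*

*(c) If $Q$ has degree at most $k$ and $\int_0^1Q^2=1$, then $|Q|\le k+1$ on $[0,1]$, and $|Q(z)|\le e^{k(3+|z|)}$ for complex $z$.*

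PROOF: Part (a) is Müntz's formula: the squared $L_2[0,1]$ distance from the constant one to the span of $\{x^j:j\in S\}$ is $1/W(S)$ (Borwein and Erdélyi 1995, section 4.2). Part (b) follows by taking logarithms.

For (c), expanding in Legendre polynomials $L_l$ gives $|Q(z)|\le(k+1)\max_{l\le k}|L_l(2z-1)|$. We have $|L_l|\le1$ on $[-1,1]$, and Laplace's integral gives $|L_l(w)|\le(2|w|+1)^l$ in general. Thus $|Q(z)|\le2^k(4|z|+3)^k\le e^{k(3+|z|)}$. □

The next lemma localizes a polynomial without changing any of its even-order derivatives at zero. A compactly supported cut-off function would not serve, because an analytic class contains no such function.

**Lemma B2** *Let $k\ge1$, and let $Q$ be a real polynomial of degree at most $k$ with $\int_0^1Q^2=1$. Define the entire functions*

$$H(z)=\sqrt{\frac{20k}{\pi}}\int_z^\infty e^{-20kt^2}dt,\qquad F_\pm(z)=Q(z)H(z-\tfrac12)\pm Q(-z)H(z+\tfrac12).$$

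*(a) $F_+(z)+F_+(-z)=Q(z)+Q(-z)$. If $Q$ is even, then $F_-$ is even and $|F_-(0)|\ge|Q(0)|/2$.*

*(b) $\int_0^\infty F_\pm^2\le9$, and $|F_\pm|\le k+3$ on $[0,\infty)$.*

*(c) $|F_\pm^{(j)}(x)|\le e^{26k}j!$ for all $x\ge0$ and $j\ge0$.*

PROOF: On the real line, $H$ decreases from one to zero, and $H(x)\le e^{-20kx^2}$ for $x\ge0$. Part (a) follows from $H(z)+H(-z)=1$ and $H(\frac12)\le e^{-5}$.

For (b), the first term of $F_\pm$ is at most $|Q|$ in absolute value on $[0,1]$. For $x\ge1$, Lemma B1(c) bounds it by $e^{4kx-5kx^2}\le e^{-x}$. For all $x\ge0$, the second term is bounded by $e^{k(3+x)-20k(x+1/4)}\le e^{-x}$. Both claims follow.

For (c), let $z=x+iv$ with $x\ge-1$ and $|v|\le1$. Integrating along a horizontal line gives $|H(z\pm\frac12)|\le e^{20k}H(x-\frac12)$. Also $|Q(\pm z)|\le e^{k(4+|x|)}$. The product of these bounds is at most $e^{25k}$ if $|x|\le1$, and at most $e^{20k+5kx-5kx^2}\le e^{20k}$ if $x\ge1$. So $|F_\pm(z)|\le e^{26k}$. Cauchy's estimate on discs of radius one completes the proof. □

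For the next two lemmas, let $s_j=\sin\frac{j\pi}{2p}$ and $z_l=\exp\big(i\pi\frac{2l-p-1}{2p}\big)$ for $l=1,\dots,p$. Let $\mathcal Z$ be the span of the functions $e^{-z_lx}$ on $[0,\infty)$.

**Lemma B3** *For $K\subset\{1,\dots,p-1\}$, let $\mathcal I(K)$ be the minimum of $\int_0^\infty[g^2+(g^{(p)})^2]$ subject to $g(0)=1$ and $g^{(j)}(0)=0$ for $j\in K$. The minimizer belongs to $\mathcal Z$, and*

$$\mathcal I(K)=s_1\prod_{j\in K}\left(\frac{s_{j+1}}{s_j}\right)^2 .$$

PROOF: The minimizer exists by projection in the Sobolev space. It is a square integrable solution of $(-1)^pg^{(2p)}+g=0$, so $g=\sum_lc_le^{-z_lx}$. Integration by parts gives

$$\int_0^\infty\big[g\varphi+g^{(p)}\varphi^{(p)}\big]=\sum_{j=0}^{p-1}(-1)^{p-j}g^{(2p-1-j)}(0)\,\varphi^{(j)}(0).$$

The first-order conditions therefore require $g^{(2p-1-j)}(0)=0$ for each $j\in\{1,\dots,p-1\}\setminus K$. Taking $\varphi=g$ shows that $\mathcal I(K)=|g^{(2p-1)}(0)|$.

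Define $T(t)=\sum_lc_l\exp\big(i\pi t\frac{2l-p-1}{2p}\big)$, so that $T(j)=(-1)^jg^{(j)}(0)$ at nonnegative integers. Then $T(0)=1$, and $T$ vanishes at the $p-1$ points of

$$Z=K\cup\{2p-1-j:\ 1\le j\le p-1,\ j\notin K\}.$$

Apart from a factor of modulus one, $T$ is a polynomial of degree at most $p-1$ in $e^{i\pi t/p}$. The points of $Z$ give distinct roots of this polynomial. Hence $T(t)$ is a constant multiple of $\prod_{j\in Z}\sin\frac{\pi(t-j)}{2p}$. Using $s_{2p-j}=s_j$,

$$\mathcal I(K)=\left|\frac{T(2p-1)}{T(0)}\right|=\prod_{j\in Z}\frac{s_{j+1}}{s_j}=\prod_{j\in K}\frac{s_{j+1}}{s_j}\prod_{j<p,\ j\notin K}\frac{s_j}{s_{j+1}}.$$

Since $\prod_{j<p}s_j/s_{j+1}=s_1$, the result follows. □

If the normalization is instead $g^{(\nu)}(0)=1$, the same argument gives the minimum as $|T(2p-1-\nu)/T(\nu)|$. Each $j\ne\nu$ in $\{0,\dots,p-1\}$ contributes the factor $|s_{j+\nu+1}/s_{j-\nu}|$ if $g^{(j)}(0)=0$ is imposed, and its reciprocal otherwise. This gives the formula in section 5.

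**Lemma B4** *If $v\in\mathcal Z$ and $\|v\|_2\le1$, then $\|v\|_\infty\le\sqrt{2p}$ and $\|v\|_1\le3p^{5/2}$.*

PROOF: The space $\mathcal Z$ has the orthonormal Takenaka–Malmquist basis $e_1,\dots,e_p$, with Laplace transforms

$$\frac{\sqrt{2\operatorname{Re}z_l}}{\zeta+z_l}\prod_{m<l}\frac{\zeta-\bar z_m}{\zeta+z_m}.$$

Letting $\zeta\to\infty$ gives $e_l(0)=\sqrt{2\operatorname{Re}z_l}$, so $|v(0)|\le\sqrt{2p}$. The same bound applies to each translate $v(x+\cdot)$ with $x\ge0$.

Since $\operatorname{Re}z_l\ge s_1\ge1/p$, the logarithmic derivative of each transform is at most $2p^2$ in modulus on the imaginary axis. By Plancherel's theorem, $\|xe_l\|_2\le2p^2$. Thus $\|e_l\|_1\le\|(1+x)e_l\|_2\le3p^2$. The coefficients of $v$ have absolute sum at most $\sqrt p$, which gives the second bound. □

**Lemma B5** *Let $b_n\to0$. Let $\lambda_n$ be measures on $[-1/b_n,1/b_n]$ whose masses converge to length on every bounded interval with rational end points. Taking the supremum over functions on $[-1/b_n,1/b_n]$ with the orders in $J$ matched,*

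$$\sup_g\frac{\alpha(g)^2}{\|g^{(p)}\|_q^2+\int g^2d\lambda_n}\longrightarrow V_{p,q}(J).$$

PROOF: Suppose $g\in L_2$ and $g^{(p)}\in L_q$ on each half-line. By the interpolation inequality on unit intervals, all lower derivatives are in $L_q$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Multiplying $g$ by $\chi(x/R)$ preserves the jump and the restrictions, and increases $\|g^{(p)}\|_q$ by at most $O(1/R)$. So compactly supported functions suffice in the definition of $V_{p,q}(J)$. For each of them, $\int g^2d\lambda_n\to\int g^2$. Hence the lower limit is at least $V_{p,q}(J)$.

For the upper limit, take any $g_n$ with denominators equal to one. Fix $p$ separated intervals on each side of zero. For large $n$, each has $\lambda_n$-mass bounded away from zero, and so contains a point at which $|g_n|$ is bounded uniformly in $n$. Together with $\|g_n^{(p)}\|_q\le1$, polynomial interpolation bounds $g_n,\dots,g_n^{(p-1)}$ on bounded sets.

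By the Arzelà–Ascoli theorem, any subsequence has a further subsequence along which these derivatives converge locally uniformly on each closed half-line. The limit $g$ has the orders in $J$ matched, and $\alpha(g_n)\to\alpha(g)$. Lower semicontinuity on bounded intervals gives $\|g\|_2^2+\|g^{(p)}\|_q^2\le1$. Hence $\limsup\alpha(g_n)^2\le V_{p,q}(J)$. □
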